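# Classification of Time-Reversed Mean-Field Equilibria on Euclidean Space by Asymptotic Velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite-horizon mean-field terminal value problem prescribes a terminal $Q$-function but no initial state measure. We ask what replaces the initial condition when the state space is unbounded. We consider undiscounted, entropy-regularized games on $\mathbb R^d$ with a quadratic action cost and a terminal value $g$ that is bounded below. The coupling is nonnegative, monotone, and of order $r^{-\alpha}$ on populations smoothed by a Gaussian of variance $r$. No smallness condition is imposed. We show that in every time-reversed mean-field equilibrium (TRMFE), almost every agent arrives from the infinite past with an asymptotic velocity. If $\alpha>1$, the law of this velocity gives a bijection between TRMFEs and probability measures on $D_g=\{v:\int e^{v\cdot x-g(x)}dx<\infty\}$. A TRMFE then exists exactly when $D_g$ is nonempty, and is unique exactly when $D_g$ is a single point. At $\alpha=1$, the bijection persists if $g$ is quadratic up to a Lipschitz perturbation. One-dimensional examples show that the first classification can fail at $\alpha=1$, and the second for every $\alpha<1$. Convolution with a nonnegative, continuous, integrable, positive definite kernel has $\alpha=d/2$.

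## 1 Introduction

### 1.1 Motivation and the Formulation of the Problem

Aydın, Başar and Saldi [1] introduced the *mean-field terminal value problem* (MFTVP) to describe the last stages of a long discrete-time mean-field game (MFG). One fixes $Q_0=Q_{\mathrm{terminal}}$ and looks for $Q$-functions and state measures such that

$$Q_{-t}=H_1(Q_{-t+1},\mu_{-t}),\qquad \mu_{-t+1}=H_2(Q_{-t},\mu_{-t}),\qquad t=1,2,\dots \tag{1}$$

Here $H_1$ is the Bellman operator, and $H_2$ moves the population under the optimal policy. A solution is a *time-reversed mean-field equilibrium* (TRMFE). For regularized Lipschitz games on finite state spaces, [1] proves that a TRMFE exists, and that it is unique under restrictions on the Lipschitz coefficients.

The existence proof uses compactness. It is remarked in [1] that the proof carries over to the setting of [3], which allows noncompact state spaces. This requires a further hypothesis. For example, an uncontrolled Gaussian random walk has a forward equilibrium from every initial law. It has no TRMFE, because the density of $\mu_0$ would be at most $(2\pi t)^{-d/2}$ for every $t$.

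On an unbounded space, the terminal incentive must therefore be strong enough to collect a population that has been diffusing forever. A strong incentive, however, may collect agents from infinity in many ways. This leads to two questions.

- **Q1)** For which terminal $Q$-functions does a TRMFE exist on an unbounded state space, and for which is it unique?
- **Q2)** When it is not unique, which datum at time $-\infty$ replaces the initial state measure? Can the interaction create or destroy equilibria?

We study these questions for the basic model on $\mathbb R^d$, with a quadratic action cost, an entropy regularizer and a monotone congestion cost. The missing datum is the law of the agents' asymptotic velocities. Whether it classifies the equilibria depends on how fast congestion decays as the population spreads.

### 1.2 Literature Review

**Mean-field Games.** MFGs originate in [4, 5], and our discrete-time formulation follows [3]. The uniqueness results of [1, 2] rest on contraction. We use instead the monotonicity identity of Lasry and Lions [4]. In a forward game, the initial condition removes a boundary term from this identity. In an MFTVP that term sits at time $-\infty$, and controlling it is the main difficulty.

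**Long-Time Behavior.** Turnpike theorems on the torus [6, 7], or under a confining drift [8], give convergence to a stationary state. Our model has no confinement, and its population disperses. The closest MFG work is that of Munoz [9], who proves convergence to a self-similar profile for one-dimensional first-order games with coupling $m^\theta$ and compactly supported initial data. His critical exponent $\theta=2$ matches our threshold (see Remark 1). That work starts from a given initial density. To our knowledge, the solutions on the infinite past have not been classified for an interacting MFG on an unbounded space.

**Ancient Solutions and Polymers.** Without interaction, our classification is a discrete-time form of Widder's representation of positive ancient solutions of the heat equation as mixtures of exponentials [10]. We include a proof of this classical case for completeness.

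Bakhtin and Li [11] study the same Gaussian path measures for $d=1$ in an exogenous random potential. They obtain a unique infinite-volume measure for each fixed slope and endpoint. The use of straightness estimates to produce an asymptotic direction appears there and goes back to Newman [12]. Prescribing asymptotic velocities also has a counterpart in the hyperbolic motions of the $N$-body problem [13]. In our problem the population generates the potential, so agents with different velocities interact and solutions cannot be superposed.

### 1.3 Contributions

The results concern the model of Section 2 under Assumption 1, whose exponent $\alpha$ measures the decay of congestion.

1. Every TRMFE has asymptotic velocities. For $\alpha\ge1$, we prove a dispersive estimate that is uniform over all terminal conditions and all equilibria (Theorem 1).
2. For $\alpha>1$, we classify all TRMFEs. This gives necessary and sufficient conditions for existence and for uniqueness, and neither condition involves the coupling (Theorem 2).
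3. For almost quadratic terminal values, every velocity law occurs. If also $\alpha\ge1$, this law determines the TRMFE, and we identify the limits of finite-horizon equilibria (Theorem 3).
4. Neither restriction on $\alpha$ can be relaxed within our class of couplings (Theorem 4).

## 2 Discrete-Time Mean-field Games on $\mathbb R^d$

Let $\gamma_r$ denote the centered Gaussian law with covariance $rI$, and also its density, with $\gamma_0=\delta_0$. We write $\mathrm{KL}$ for relative entropy, $\langle F,\mu\rangle=\int F\,d\mu$, and $\|m\|$ for the total variation norm. For a random vector $Y$, we write $\|Y\|_2=(\mathsf E|Y|^2)^{1/2}$.

### 2.1 The Regularized Terminal Value Problem

We take $X=A=\mathbb R^d$, $p(\cdot\mid x,a,\mu)=\delta_{x+a}$, and $c(x,a,\mu)=|a|^2/2+f(x,\mu)$, with $f$ bounded and nonnegative on $X\times\mathcal P(X)$. With the entropy regularizer of weight one, a mixed action $u$ costs $f(x,\mu)+\mathrm{KL}(u\mid\gamma_1)$, up to a constant. Thus

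$$H_1(Q,\mu)(x,u)=f(x,\mu)+\mathrm{KL}(u\mid\gamma_1)+\int \inf_{u'}Q(x+a,u')\,u(da).$$

There is no discounting. This corresponds to the average-cost MFTVP of [1], whose operator differs from the undiscounted one by an additive constant.

The terminal $Q$-function enters only through $g:=\inf_uQ_{\mathrm{terminal}}(\cdot,u)$. **Throughout, $g$ is real-valued, Borel and bounded below.**

**Convention 1.** From now on, the index $t\ge0$ counts the remaining steps. We write $\mu_t$ for the state measure at time $-t$, $x_t$ for the state at that time, and $V_t=\inf_uQ_{-t}(\cdot,u)$.

Put $F_t=f(\cdot,\mu_t)$. By the Gibbs variational principle, the optimal mixed action is unique, and (1) becomes

$$V_0=g,\qquad V_t=F_t-\log(\gamma_1*e^{-V_{t-1}}),\qquad \mu_{t-1}=\mu_t\kappa_t, \tag{2}$$

where

$$\kappa_t(x,dy)=e^{V_t(x)-F_t(x)-V_{t-1}(y)}\gamma_1(y-x)\,dy. \tag{3}$$

**Definition 1.** A TRMFE is a flow of probability measures $(\mu_t)_{t\ge0}$ that satisfies (2) for all $t\ge1$. An *equilibrium of horizon $N$* is a flow $(\mu_t)_{t=0}^N$ that satisfies (2) for $1\le t\le N$. Its initial state measure is $\mu_N$.

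### 2.2 Path Measures

Let $\mathcal G_T=\sigma(x_t:t\ge T)$, and let $F=(F_t)_{t\ge1}$ be any sequence of bounded nonnegative Borel functions. A law $\mathsf P$ on paths of finite or infinite horizon is a *Gibbs measure for $F$* if, for every $T$ within the horizon, the law of $(x_0,\dots,x_{T-1})$ given $\mathcal G_T$ has density proportional to

$$\exp\Big(-g(x_0)-\sum_{0<t<T}F_t(x_t)\Big)\prod_{t=1}^T\gamma_1(x_t-x_{t-1}). \tag{4}$$

The product of the kernels (3) telescopes to (4). By Kolmogorov's extension theorem, equilibria therefore correspond one-to-one to laws $\mathsf P$ that are Gibbs for $F_t=f(\cdot,\mu_t)$, where $\mu_t$ is the law of $x_t$ under $\mathsf P$. We identify an equilibrium with this law.

If an infinite-horizon Gibbs measure is multiplied by a probability density measurable with respect to the tail $\bigcap_T\mathcal G_T$, the result is a Gibbs measure for the same $F$.

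## 3 Main Results

Let $\mathcal M_+$ be the space of finite nonnegative measures on $\mathbb R^d$, with the weak topology.

**Assumption 1.** The coupling is a continuous function $f:\mathbb R^d\times\mathcal M_+\to[0,\infty)$ with the following properties.

1. There are $K,\alpha,\theta>0$ such that, for all $b>0$, $r\ge0$ and $\eta\in\mathcal P(\mathbb R^d)$,
$$m\le b\,(\eta*\gamma_r)\quad\Longrightarrow\quad \sup_xf(x,m)\le Kb^\theta(1+r)^{-\alpha}.$$
2. For all $m,m'\in\mathcal M_+$, we have $\langle f(\cdot,m)-f(\cdot,m'),m-m'\rangle\ge0$.

**Remark 1.** Let $\phi\ge0$ be even, bounded, continuous and integrable. Then
$$\phi*\eta*\gamma_r\le\min\Big\{\sup\phi,\ (2\pi r)^{-d/2}\textstyle\int\phi\Big\}.$$
Hence $f(\cdot,m)=\phi*(\phi*m)^\theta$ satisfies Assumption 1 with $\alpha=d\theta/2$. If $\phi$ is positive definite, so does $f(\cdot,m)=\phi*m$, with $\alpha=d/2$. The constant $K$ may be arbitrarily large, and we do not assume that the game has a potential.

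Our first result identifies the datum at time $-\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\mathsf P$ be a TRMFE.*

1. *The limit $v=\lim_{t\to\infty}x_t/t$ exists $\mathsf P$-almost surely.*
2. *If $\alpha\ge1$, then for all $t\ge1$,*
$$\Big\|\frac{d\mu_t}{dx}\Big\|_\infty\le Ct^{-d/2},\qquad \sup_xf(x,\mu_t)\le Ct^{-\alpha},\qquad \mathsf E|x_t-x_0-tv|^2\le Ct,$$
*where $C$ depends only on $d,K,\alpha,\theta$.*

*Proof.* See Section 5. ∎

We call the law of $v$ the *velocity law* of the TRMFE. Define

$$D_g=\Big\{v\in\mathbb R^d:\int e^{v\cdot x-g(x)}dx<\infty\Big\}.$$

For $v\in D_g$, let $\mathsf R_v$ be the law of the random walk whose starting point $x_0$ has density proportional to $e^{v\cdot x-g(x)}$ and whose increments are independent $N(v,I)$ vectors. For $\nu\in\mathcal P(D_g)$, put $\mathsf R_\nu=\int\mathsf R_v\,\nu(dv)$.

**Theorem 2.** *Suppose that Assumption 1 holds with $\alpha>1$.*

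1. *The velocity law is a bijection from the set of TRMFEs onto $\mathcal P(D_g)$. In particular, a TRMFE exists if and only if $D_g\ne\emptyset$, and there is exactly one if and only if $D_g$ is a singleton.*
2. *Let $\mathsf P_\nu$ be the TRMFE with velocity law $\nu$. With $C$ depending only on $d,K,\alpha,\theta$,*
$$C^{-1}\le\frac{d\mathsf P_\nu}{d\mathsf R_\nu}\le C,\qquad \|\nu-\nu'\|\le\|\mathsf P_\nu-\mathsf P_{\nu'}\|\le C\|\nu-\nu'\|^{1/2}.$$
3. *The total variation distance between $\mathsf P_\nu$ and $\mathsf R_\nu$ on $\mathcal G_T$ tends to zero as $T\to\infty$.*

*Proof.* See Section 6. ∎

When $\alpha\le1$, an agent may pay an infinite total congestion cost, and the comparison with $\mathsf R_\nu$ used for Theorem 2 is no longer available. We treat this range under a condition on $g$.

**Assumption 2.** For some $\sigma,L>0$, we have $g(x)=|x|^2/(2\sigma)+g_1(x)$, where $|g_1(x)-g_1(y)|\le L(1+|x-y|)$.

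Under this assumption $D_g=\mathbb R^d$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\nu\in\mathcal P(\mathbb R^d)$.*

1. *There is a TRMFE with velocity law $\nu$.*
2. *If $\alpha\ge1$, there is exactly one. Denote its flow by $(\mu_t^\nu)$.*
3. *Suppose that $\alpha\ge1$ and that $(\mu^N_t)_{t\le N}$ are equilibria of horizon $N$ under which $x_N/N$ converges in law to $\nu$. Then $\mu^N_t\to\mu^\nu_t$ weakly for every $t$.*

*Proof.* See Section 7. ∎

No moment condition on $\nu$ is needed. The approximation in [1] keeps the initial state measure fixed as $N$ grows. In the setting of part 3, it therefore selects $\nu=\delta_0$ and misses every other TRMFE.

**Theorem 4.** *Let $d=1$. For each $\alpha\in(0,1]$ there is a coupling $f_\alpha$, satisfying Assumption 1 with exponent $\alpha$, such that the following hold.*

1. *For $\alpha=1$, there is a continuous $g\ge0$ with $D_g=\{0\}$ for which no TRMFE exists.*
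2. *For $\alpha<1$ and $g(x)=x^2/2$, there are two distinct TRMFEs with velocity law $\delta_0$.*

*Proof.* See Section 8. ∎

**Remark 2.** For the convolution couplings $\phi*m$ of Remark 1, Theorem 2 covers $d\ge3$, and Theorem 3 covers $d=2$ under Assumption 2. The couplings $f_\alpha$ are not translation invariant. We leave open whether the velocity law determines the TRMFE for convolution couplings when $d=1$, and for general $g$ when $\alpha=1$.

**Remark 3.** With a discount factor $\beta<1$, there is no TRMFE even for $f=0$ and $g=|x|^2/2$. In that case $V_t=k_t|x|^2/2+\mathrm{const}$, with $k_{t+1}=\beta k_t/(1+\beta k_t)$. Given $x_{t+1}$, the state $x_t$ is Gaussian with mean $x_{t+1}/(1+\beta k_t)$ and covariance $I/(1+\beta k_t)$. Since $\sum k_t<\infty$, the law of $x_0$ given $x_T$ is Gaussian with variance of order $T$. The density of $\mu_0$ would therefore vanish.

## 4 Examples

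Under Assumption 1 with $\alpha>1$, Theorem 2 gives the following table.

| Terminal value $g$ | $D_g$ | TRMFEs |
|---|---|---|
| bounded, or $k\log(1+\lvert x\rvert)$ with $0<k\le d$ | $\emptyset$ | none |
| $k\log(1+\lvert x\rvert)$ with $k>d$, or $\lvert x\rvert^p$ with $0<p<1$ | $\{0\}$ | exactly one |
| $\lvert x\rvert$ | open unit ball | one for each law on the ball |
| $\lvert x\rvert^p$ with $p>1$ | $\mathbb R^d$ | one for each law on $\mathbb R^d$ |

The couplings in Theorem 4 are

$$f_\alpha(x,m)=\int_{|x|}^\infty m([-s,s])^3(1+s)^{-1-2\alpha}\,ds,\qquad x\in\mathbb R.$$

**Proposition 1.** *For $0<\alpha\le1$, the coupling $f_\alpha$ satisfies Assumption 1 with exponent $\alpha$ and $\theta=3$. It is even in $x$ and nonincreasing in $|x|$. For $\mu\in\mathcal P(\mathbb R)$ and $R>0$,*

$$f_\alpha(x,\mu)\le\frac{(1+|x|)^{-2\alpha}}{2\alpha},\qquad \langle f_\alpha(\cdot,\mu),\mu\rangle\ge\frac{\mu([-R,R])^4}{2\alpha(1+R)^{2\alpha}}. \tag{5}$$

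*Proof.* Write $M(s)=m([-s,s])$, and define $M'$ likewise from $m'$. Weak convergence of measures gives convergence of $M(s)$ for almost every $s$, so $f_\alpha$ is continuous. By Fubini's theorem,
$$\langle f_\alpha(\cdot,m)-f_\alpha(\cdot,m'),m-m'\rangle=\int_0^\infty(M^3-M'^3)(M-M')(1+s)^{-1-2\alpha}ds\ge0.$$
Taking $m'=0$ gives the second bound in (5), and the first is immediate. If $m\le b\,(\eta*\gamma_r)$, then $M(s)\le b\min\{1,s/\sqrt r\}$. Since $2\alpha<3$, splitting the integral at $\sqrt r$ gives $f_\alpha\le Cb^3(1+r)^{-\alpha}$. ∎

## 5 Properties of Equilibrium Path Measures

Assumption 1 is in force from now on. Constants $C,c>0$ may change from line to line. In Sections 5 and 6 they depend only on $d,K,\alpha,\theta$.

To cover the approximations used later, we call $\mathsf P$ *admissible* if it is a Gibbs measure for a sequence in which each $F_t$ is either $f(\cdot,\mu_t)$ or $0$. Here $\mu_t$ is the law of $x_t$ under $\mathsf P$. Put

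$$e_t=\langle F_t,\mu_t\rangle\in[0,K],\qquad q=\frac1{1+\theta},\qquad \bar\alpha=\min\{\alpha,\tfrac12\}.$$

**Lemma 1.** *If $\mathsf P$ is admissible, then for all $r\ge0$,*
$$\sup(F_t*\gamma_r)\le(1+K)\,e_t^{1-q}(1+r)^{-\alpha q}\le\tfrac12e_t+C(1+r)^{-\alpha}.$$

*Proof.* We may assume that $F_t=f(\cdot,\mu_t)$. Let $\eta$ be a translate of $\gamma_r$, and apply monotonicity to $\mu_t$ and $b\eta$. Since $f\ge0$,
$$\langle F_t,\eta\rangle\le e_t/b+\langle f(\cdot,b\eta),\eta\rangle\le e_t/b+Kb^\theta(1+r)^{-\alpha}.$$
Take $b=(e_t(1+r)^\alpha)^q$, or let $b\downarrow0$ if $e_t=0$. The second inequality is Young's inequality. ∎

Fix $s<T$ within the horizon. Let $\mathsf B$ be the Gaussian random walk bridge from $x_s$ to $x_T$. Its marginal at $t$ is a translate of $\gamma_{r_t}$, where
$$r_t=\frac{(t-s)(T-t)}{T-s}\ge\tfrac12\min\{t-s,T-t\}.$$
By (4), the law of $(x_t)_{s<t<T}$ given all other coordinates is

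$$Z_{s,T}^{-1}\exp\Big(-\sum_{s<t<T}F_t(x_t)\Big)\mathsf B, \tag{6}$$

where $Z_{s,T}=Z_{s,T}(x_s,x_T)\le1$ is the normalizing constant. Let $\mathcal H(s,T)$ be the expected relative entropy of (6) with respect to $\mathsf B$. Also put
$$G(s,T)=\sum_{s<t<T}\sup(F_t*\gamma_{r_t}),\qquad v_{s,T}=\frac{x_T-x_s}{T-s},\qquad v_T=v_{0,T}.$$

**Lemma 2.** *If $\mathsf P$ is admissible, then $Z_{s,T}\ge e^{-G(s,T)}$, and*

$$\mathcal H(s,T)+\sum_{s<t<T}e_t=-\mathsf E\log Z_{s,T}\le G(s,T), \tag{7}$$

$$\mathsf E\max_{s\le t\le T}|x_t-x_s-(t-s)v_{s,T}|^2\le C(T-s)\big(1+\mathcal H(s,T)\big). \tag{8}$$

*Moreover, $\mathcal H(s,T)\le C(T-s)^{1-\bar\alpha}$.*

*Proof.* Jensen's inequality gives the bound on $Z_{s,T}$. Taking the expected logarithm of the density in (6) gives (7). By (7) and Lemma 1,
$$\mathcal H(s,T)\le C\sum_{s<t<T}(1+r_t)^{-\alpha}\le C(T-s)^{1-\bar\alpha}.$$

Let $Y$ be the maximum in (8) divided by $T-s$. Under $\mathsf B$, it is dominated by the squared supremum of a standard Brownian bridge, so $\mathsf B(e^{cY})\le C$. The entropy inequality gives $c\,\mathsf EY\le\mathcal H(s,T)+\log C$, which is (8). ∎

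**Lemma 3.** *If $\mathsf P$ is admissible and $1\le t\le T$ lie within the horizon, then*

$$\|v_t-v_T\|_2\le Ct^{-\bar\alpha/2}. \tag{9}$$

*If the horizon is infinite, then $v=\lim x_t/t$ exists almost surely, and (9) holds with $v$ in place of $v_T$.*

*Proof.* Lemma 2 with $s=0$ gives
$$\Big\|\max_{T/2\le t\le T}|v_t-v_T|\Big\|_2\le CT^{-\bar\alpha/2}.$$
Chaining along $t,2t,4t,\dots,T$ proves (9). For an infinite horizon, these maxima are almost surely summable along $T=2^k$, so $v_t$ converges. Fatou's lemma gives the last claim. ∎

At $\alpha=1$, summing Lemma 1 over a single window loses a logarithm at the endpoints. We remove this loss by averaging over windows.

**Lemma 4.** *Let $\alpha\ge1$, and let $\mathsf P$ be admissible with infinite horizon. For each $n\ge1$ there is $\eta\in\mathcal P(\mathbb R^d)$ with $\mu_n\le C\,(\eta*\gamma_{n/4})$. In particular, $\sup F_n\le Cn^{-\alpha}$.*

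*Proof.* For $1\le j\le n$, put $G_j=G(n-j,n+j)$. By (7), Lemma 1 and $\alpha\ge1$,
$$\sum_{|t-n|<j}e_t\le G_j\le C\sum_{|t-n|<j}e_t^{1-q}(j-|t-n|)^{-q}.$$
Let $\ell_t=n-|t-n|$ and $S=\sum_{0<t<2n}\ell_te_t$. Sum over $j$, use $\sum_{i\le\ell}i^{-q}\le C\ell^{1-q}$, and apply Hölder's inequality:
$$S\le\sum_{j=1}^nG_j\le C\sum_{0<t<2n}(\ell_te_t)^{1-q}\le CS^{1-q}n^q.$$
Thus $S\le Cn$, and then $\sum_jG_j\le Cn$.

Choose $j\in[n/2,n]$ with $G_j\le C$. By (6) and Lemma 2, the law of $x_n$ given the coordinates outside this window is at most $e^C$ times a translate of $\gamma_{j/2}$. Averaging and using $j/2\ge n/4$ gives the bound on $\mu_n$. The bound on $F_n$ follows from Assumption 1. ∎

*Proof of Theorem 1.* Lemmas 3 and 4 give everything except the last estimate. For $\alpha\ge1$, Lemma 4 and (7) show that $\mathcal H(s,T)\le C$ whenever $1\le s<T\le4s$.

Let $w_k=v_{2^k,2^{k+1}}$. Applying (8) on $[2^k,2^{k+2}]$ gives $\|w_k-w_{k+1}\|_2\le C2^{-k/2}$. Since $w_k\to v$ almost surely, $\|w_k-v\|_2\le C2^{-k/2}$. A second use of (8) yields
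$$\|x_t-x_{2^k}-(t-2^k)v\|_2\le C2^{k/2},\qquad 2^k\le t\le2^{k+1}.$$
Sum over the dyadic blocks, and use the bound $\|x_1-x_0-v\|_2\le C$ from Lemma 3. ∎

## 6 Existence and Uniqueness of Time-Reversed Equilibria for $\alpha>1$

Call $F$ *summable* if $\sum_t\sup F_t<\infty$. In that case, put $\Lambda_F=\sum_{t\ge1}F_t(x_t)$ and

$$\mathsf R^F_\nu=\int\frac{e^{-\Lambda_F}\,\mathsf R_v}{\mathsf R_v(e^{-\Lambda_F})}\,\nu(dv),\qquad\nu\in\mathcal P(D_g).$$

This measure has velocity law $\nu$.

**Lemma 5.** *If $F$ is summable, then the infinite-horizon Gibbs measures for $F$ are exactly the measures $\mathsf R_\nu^F$ with $\nu\in\mathcal P(D_g)$.*

*Proof.* First let $F=0$. Under $\mathsf R_v$, the density of $(x_0,\dots,x_T)$ is proportional to $e^{-g(x_0)+v\cdot x_T}\prod_t\gamma_1(x_t-x_{t-1})$. Hence $\mathsf R_v$ and its mixtures are Gibbs measures.

Conversely, let $\mathsf P$ be Gibbs for $F=0$. It is admissible, so $v$ exists. Given $x_0$ and $\mathcal G_T$, the first $n$ increments are jointly Gaussian, with means $v_T$ and covariances $(\delta_{ij}-1/T)I$. Letting $T\to\infty$ shows that, given $(x_0,v)$, the increments are independent $N(v,I)$ vectors.

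Let $\lambda_v$ be the law of $x_0$ given $v$. Since $v$ is $\mathcal G_1$-measurable, (4) with $T=1$ gives, for almost every $v$,
$$\lambda_v(dx_0)\,\gamma_1(x_1-x_0-v)\,dx_1=e^{-g(x_0)}\gamma_1(x_1-x_0)\,dx_0\,\lambda'_v(dx_1)$$
for some $\sigma$-finite measure $\lambda_v'$. After division by $\gamma_1(x_1-x_0)$, both sides are product measures. Comparing the first factors shows that $\lambda_v$ is proportional to $e^{v\cdot x-g(x)}dx$. Thus $v\in D_g$ almost surely, and $\mathsf P=\mathsf R_\nu$ for the law $\nu$ of $v$.

For summable $F$, (4) shows that $\mathsf P$ is Gibbs for $F$ if and only if the normalization of $e^{\Lambda_F}\mathsf P$ is Gibbs for $0$. The factor $\mathsf R_v(e^{-\Lambda_F})$ is bounded above and below, so it can be absorbed into the mixing measure. ∎

**Lemma 6.** *For every $\alpha>0$, $\nu\in\mathcal P(D_g)$ and $N<\infty$, there is a measure $\mathsf P^N=\mathsf R_\nu^{F^N}$ whose marginals $\mu_t^N$ satisfy $F^N_t=f(\cdot,\mu^N_t)\mathbf 1_{\{t\le N\}}$. In particular, $\mathsf P^N$ is admissible.*

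*Proof.* Consider the tuples $(\mu_1,\dots,\mu_N)$ of probability measures in which $\mu_t$ is at most $e^{KN}$ times the law of $x_t$ under $\mathsf R_\nu$. They form a nonempty, convex, weakly compact set.

Map such a tuple to the marginals of $\mathsf R^F_\nu$, where $F_t=f(\cdot,\mu_t)\mathbf 1_{\{t\le N\}}$. This map preserves the set because $0\le\Lambda_F\le KN$, and it is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point. ∎

*Proof of Theorem 2.* **Representation.** Let $\mathsf P$ be a TRMFE. By Lemma 4 and $\alpha>1$, we have $\sum_t\sup F_t\le C$. Lemma 5 gives $\mathsf P=\mathsf R^F_\nu$ with $\nu\in\mathcal P(D_g)$. The density bounds follow.

**Existence.** Given $\nu\in\mathcal P(D_g)$, take $\mathsf P^N$ from Lemma 6. Lemma 4 gives $F_t^N\le Ct^{-\alpha}$, so $\mathsf P^N\le C\mathsf R_\nu$. Along a subsequence, $\mu^N_t$ therefore converges weakly to some $\mu_t$ for every $t$.

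Put $F_t=f(\cdot,\mu_t)$. Then $\Lambda_{F^N}\to\Lambda_F$ pointwise and boundedly, so $\mathsf P^N\to\mathsf R^F_\nu$ in total variation. The limit has marginals $\mu_t$, and is thus a TRMFE.

**Uniqueness and stability.** Let $\mathsf P=\mathsf R^F_\nu$ and $\mathsf P'=\mathsf R^{F'}_{\nu'}$ be TRMFEs. Set $\tilde{\mathsf P}=\mathsf R_\nu^{F'}$, so that $\|\tilde{\mathsf P}-\mathsf P'\|=\|\nu-\nu'\|$.

The function $\log(d\mathsf P/d\tilde{\mathsf P})$ equals $\Lambda_{F'}-\Lambda_F$ plus a bounded function of $v$, and $v$ has the same law under both measures. By Pinsker's inequality and monotonicity,

$$\begin{aligned}\|\mathsf P-\tilde{\mathsf P}\|^2&\le\mathrm{KL}(\mathsf P\mid\tilde{\mathsf P})+\mathrm{KL}(\tilde{\mathsf P}\mid\mathsf P)=\int(\Lambda_{F'}-\Lambda_F)\,d(\mathsf P-\tilde{\mathsf P})\\&=-\sum_{t\ge1}\langle F_t-F'_t,\mu_t-\mu_t'\rangle+\int(\Lambda_{F'}-\Lambda_F)\,d(\mathsf P'-\tilde{\mathsf P})\le C\|\nu-\nu'\|.\end{aligned}$$

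This proves injectivity and the upper bound in part 2. The lower bound holds because $v$ is a function of the path.

**Behavior in the far past.** The density of $\mathsf P_\nu$ with respect to $\mathsf R_\nu$ on $\mathcal G_T$ is a backward martingale. It converges in $L^1(\mathsf R_\nu)$ to a tail-measurable density $Y$. The measure $Y\mathsf R_\nu$ is Gibbs for $0$ and has velocity law $\nu$. By Lemma 5 it equals $\mathsf R_\nu$, so $Y=1$. ∎

## 7 Existence and Uniqueness under an Almost Quadratic Terminal Value

In this section Assumption 2 holds, and constants may also depend on $\sigma$ and $L$. Put $\tau_t=t+\sigma$. We use Talagrand's inequality [14], which states that $\mathcal W_2(\pi,\gamma_r)^2\le2r\,\mathrm{KL}(\pi\mid\gamma_r)$, where $\mathcal W_2$ is the quadratic Wasserstein distance.

**Lemma 7.** *Let $0<r\le1$, let $|h(\zeta)-h(\zeta')|\le a+b|\zeta-\zeta'|$, and let $\pi$ be the probability measure proportional to $e^{-h}\gamma_r$. Then*
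$$\Big|\int\zeta\,d\pi\Big|\le2rb+\sqrt{2ra},\qquad\int|\zeta|^2d\pi\le C_{a,b,d},\qquad\pi\ge c_{a,b,d}\,e^{-b|\zeta|}\gamma_r.$$

*Proof.* Write $\mathcal W=\mathcal W_2(\pi,\gamma_r)$, which is finite. Jensen's inequality gives
$$\mathrm{KL}(\pi\mid\gamma_r)\le\langle h,\gamma_r-\pi\rangle\le a+b\mathcal W.$$
Hence $\mathcal W^2\le2r(a+b\mathcal W)$, and so $\mathcal W\le2rb+\sqrt{2ra}$. This proves the first two bounds. The third follows from $|h(\zeta)-h(0)|\le a+b|\zeta|$. ∎

### 7.1 Existence and Limits of Finite-Horizon Equilibria

**Lemma 8.** *Let $\mathsf P^N$ be equilibria of horizon $N$, extended by $x_t=0$ for $t>N$. Suppose that $x_N/N$ or $v_N$ converges in law to $\nu$. Then $(\mathsf P^N)$ is tight in the product topology, and every limit point is a TRMFE with velocity law $\nu$.*

*Proof.* Given $x_1$, the law of $x_0$ is a Gaussian with mean $\sigma x_1/(1+\sigma)$ and covariance $\sigma I/(1+\sigma)$, tilted by $e^{-g_1}$. Lemma 7 gives $\|x_0-\sigma v_1\|_2\le C$. Combining this with (9) and $x_t=x_0+tv_t$, we obtain
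$$\|x_t-\tau_tv_N\|_2\le C(1+t)^{1-\bar\alpha/2},\qquad0\le t\le N.$$
The case $t=N$ shows that the two hypotheses are equivalent. The bound also gives tightness, and shows that $x_t/t$ converges in law to $\nu$ under any limit point $\mathsf P$.

Along a convergent subsequence, $F^N_t\to f(\cdot,\mu_t)$ pointwise and boundedly. Since $e^{-g}$ is bounded, the conditional laws (4) converge in total variation along every convergent sequence of values of $x_T$. The Gibbs property therefore passes to $\mathsf P$. ∎

*Proof of Theorem 3, parts 1 and 3.* Restricted to $[0,N]$, the measures of Lemma 6 are equilibria of horizon $N$. By Lemma 3, $v_N$ converges in law to $\nu$ under them. Lemma 8 now gives part 1. Part 3 follows from Lemma 8 and part 2, which we prove next. ∎

### 7.2 Uniqueness for $\alpha\ge1$

We observe the path at geometrically spaced times, where it becomes a perturbed autoregressive chain. Let $T_0=0$, and let $T_{k+1}$ be the least integer with $\tau_{T_{k+1}}\ge16\tau_{T_k}$. Write
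$$s_k=\tau_{T_k},\qquad\lambda_k=\sqrt{s_k/s_{k+1}}\le\tfrac14,\qquad r_k=1-\lambda_k^2\ge\tfrac{15}{16}.$$
For a TRMFE, define
$$U_k(z)=V_{T_k}(\sqrt{s_k}\,z)-\frac{|z|^2}2,\qquad\xi_k=\frac{x_{T_k}-s_kv}{\sqrt{s_k}}.$$

We use the following case of [15, Theorem 1.3].

> Suppose that a Markov kernel $\mathcal K$ on $\mathbb R^d$ satisfies $\int|\xi'|\,\mathcal K(\xi,d\xi')\le|\xi|/4+C_1$. Suppose also that $\mathcal K(\xi,\cdot)\ge c_1\eta$ for $|\xi|\le3C_1$, where $\eta$ is a probability measure and $0<c_1<1$. Then there are $b>0$ and $\omega<1$, depending only on $c_1$ and $C_1$, such that $\mathcal K$ contracts the distance $\int(1+b|\xi|)\,d|m-m'|$ between probability measures by the factor $\omega$.

**Lemma 9.** *Let $\alpha\ge1$. Every TRMFE has the following properties, with constants independent of $k$, $v$ and the equilibrium.*

1. *$|U_k(z)-U_k(z')|\le C(1+|z-z'|)$.*
2. *$\mathsf E|\xi_k|^2\le C$.*
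3. *Given $v$, the transition kernel from $\xi_{k+1}$ to $\xi_k$ contracts the distance above, with fixed $b$ and $\omega<1$.*

*Proof.* By Lemma 4, there is $C_0\ge L$ with $\sum_{T_k<t\le T_{k+1}}\sup F_t\le C_0$ for all $k$. Iterating (2) gives, for $s<T$,
$$e^{-V_T(x)}=e^{-F_T(x)}\int e^{-V_s(y)}\gamma_{T-s}(x-y)Z_{s,T}(y,x)\,dy.$$
The normalized integrand is the density of $x_s$ given $\mathcal G_T$, at $x_T=x$.

Take $s=T_k$ and $T=T_{k+1}$, and substitute $x=\sqrt{s_{k+1}}\,z$ and $y=\sqrt{s_k}(\lambda_kz+\zeta)$. Completing the square yields

$$e^{-U_{k+1}(z)}=\mathrm{const}\cdot\int e^{-U_k(\lambda_kz+\zeta)-J_k(z,\zeta)}\gamma_{r_k}(d\zeta),\qquad0\le J_k\le C_0, \tag{10}$$

where $J_k=F_T-\log Z_{s,T}$.

*Part 1.* We prove by induction that $|U_k(z)-U_k(z')|\le C_0+B|z-z'|$, where $B=\max\{L\sqrt\sigma,\sqrt{C_0}\}$. For $k=0$ this is Assumption 2.

Assume it for $k$, and put $\varphi=-\log(\gamma_{r_k}*e^{-U_k})$. The vector $-r_k\nabla\varphi(z)$ is the mean of the probability measure proportional to $e^{-U_k(z+\zeta)}\gamma_{r_k}(d\zeta)$. By Lemma 7,
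$$|\nabla\varphi|\le2B+\sqrt{2C_0/r_k}\le4B.$$
So $z\mapsto\varphi(\lambda_kz)$ is $B$-Lipschitz. By (10), it differs from $U_{k+1}$ by a function of oscillation at most $C_0$. This closes the induction.

*Part 2.* We have $\xi_k=\lambda_k\xi_{k+1}+\zeta_k$, where the law of $\zeta_k$ given $\mathcal G_{T_{k+1}}$ is the normalized integrand in (10). Lemma 7 applies with $(a,b)=(2C_0,B)$, so $\mathsf E[|\zeta_k|^2\mid\mathcal G_{T_{k+1}}]\le C$. For $n>k$,
$$\xi_k=\sqrt{s_k}\Big(\frac{x_{T_n}}{s_n}-v\Big)+\sum_{j=k}^{n-1}\sqrt{s_k/s_j}\;\zeta_j.$$
The first term tends to zero almost surely. Hence $\|\xi_k\|_2\le C\sum_{j\ge k}4^{k-j}\le C$.

*Part 3.* The velocity is $\mathcal G_{T_{k+1}}$-measurable, so conditioning on it does not change the conditional law of $\zeta_k$. The moment bound on $\zeta_k$ gives the drift condition. The last bound in Lemma 7 gives the minorization condition, with $\eta$ uniform on the unit ball. ∎

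*Proof of Theorem 3, part 2.* Let $\mathsf P$ and $\mathsf P'$ be TRMFEs with the same velocity law. Put
$$\Delta_t=\langle V_t-V_t',\mu_t-\mu_t'\rangle,\qquad h_t=\int\mathrm{KL}\big(\kappa_t(x,\cdot)\mid\kappa'_t(x,\cdot)\big)\,\mu_t(dx),$$
and define $h'_t$ symmetrically. Each $V_t-V_t'$ is bounded by (2), and $\Delta_0=0$. From (3),
$$h_t=\langle(V_t-V'_t)-(F_t-F'_t),\mu_t\rangle-\langle V_{t-1}-V'_{t-1},\mu_{t-1}\rangle.$$
Adding the corresponding formula for $h_t'$ gives the Lasry–Lions identity

$$\Delta_t-\Delta_{t-1}=h_t+h_t'+\langle F_t-F_t',\mu_t-\mu'_t\rangle\ge h_t\ge0. \tag{11}$$

**The boundary term is bounded.** Let $m_k$ and $m_k'$ be the laws of $(v,\xi_k)$ under $\mathsf P$ and $\mathsf P'$. Their first marginals agree, so we may subtract any bounded function of $v$ from the integrand of $\Delta_{T_k}$:
$$\Delta_{T_k}=\int\big[(U_k-U_k')(\sqrt{s_k}\,v+\xi)-(U_k-U_k')(\sqrt{s_k}\,v)\big]\,d(m_k-m'_k).$$
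By Lemma 9, the integrand is at most $C(1+|\xi|)$ in absolute value, and $\xi$ has bounded second moments under both laws. The Cauchy–Schwarz inequality gives

$$\Delta_{T_k}\le C\|m_k-m_k'\|^{1/2}. \tag{12}$$

In particular, (11) implies that $\sum_th_t<\infty$.

**The two laws merge.** For $n>k$, draw $(v,x_{T_n})$ from $\mathsf P$, and then move the state to the index $T_k$ with the kernels $\kappa_t'$. Let $\tilde m_{k,n}$ be the resulting law of $(v,\xi_k)$. The chain rule for relative entropy and Pinsker's inequality give
$$\|m_k-\tilde m_{k,n}\|^2\le2\sum_{t>T_k}h_t.$$

Given $v$, the laws $\tilde m_{k,n}$ and $m_k'$ arise from $m_n$ and $m_n'$ through the same $n-k$ kernels. Parts 2 and 3 of Lemma 9, integrated over $v$, give $\|\tilde m_{k,n}-m'_k\|\le C\omega^{n-k}$. Letting $n\to\infty$, we obtain

$$\|m_k-m_k'\|^2\le2\sum_{t>T_k}h_t. \tag{13}$$

**Conclusion.** The right side of (13) tends to zero, so $\limsup_k\Delta_{T_k}\le0$ by (12). Since $\Delta$ is nondecreasing and $\Delta_0=0$, (11) forces $h_t=0$ for every $t$. Thus $\kappa_t=\kappa_t'$ holds $\mu_t$-almost everywhere, and (13) gives $\mu_{T_k}=\mu'_{T_k}$ for every $k$. The two flows therefore coincide. ∎

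## 8 Sharpness of the Conditions on $\alpha$

In this section $d=1$ and $f=f_\alpha$. Constants may depend on the equilibrium under consideration.

### 8.1 Nonexistence at $\alpha=1$

*Proof of Theorem 4, part 1.* Let $g(y)=\log(1+|y|)+2\log\log(e+|y|)$. Then $D_g=\{0\}$. For $T\ge2$, the interval $I_T=[\sqrt T,2\sqrt T]$ satisfies $\int_{I_T}e^{-g}\ge c/\log^2T$.

Suppose that $\mathsf P$ is a TRMFE. Lemma 4 gives $F_t\le C/t$, so $T^{-C}\le Z_{0,T}\le1$. Given $\mathcal G_T$, the density of $x_0$ at $y$ is proportional to

$$\exp\Big(-g(y)+\frac{x_Ty}T-\frac{y^2}{2T}\Big)Z_{0,T}(y,x_T). \tag{14}$$

**The velocity is zero.** On $\{v>0\}$, the integral of (14) over $I_T$ tends to infinity, while its integral over a fixed interval $[-R,R]$ stays bounded. So $\mathsf P(|x_0|\le R\mid\mathcal G_T)\to0$ on this tail event, and $\mathsf P(|x_0|\le R,\,v>0)=0$ for every $R$. The case $v<0$ is symmetric. Hence $v=0$ almost surely.

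**A lower bound.** By Theorem 1, the variables $x_t/\sqrt t$ are tight. Then (5) gives $e_t\ge c/t$, and (7) gives $-\mathsf E\log Z_{0,T}\ge c\log T$. Since $0\le-\log Z_{0,T}\le C\log T$, there are $c_0,p_0>0$ such that

$$\mathsf P(Z_{0,T}\le T^{-c_0})\ge p_0\qquad\text{for all }T\ge2. \tag{15}$$

**A conflicting upper bound.** Choose $R$ with $\mathsf P(|x_T|>R\sqrt T)\le p_0/2$ for all $T\ge2$. Let $|x|\le R\sqrt T$ and $y\in I_T$.

For a small $\varepsilon=\varepsilon(R)>0$, the bridge from $y$ to $x$ stays above $\sqrt T/2$ on $[0,\varepsilon T]$ with probability at least $1/2$. On that event $\sum_{0<t<T}F_t(x_t)\le C_R$. This follows from (5) for $t\le\varepsilon T$, and from $F_t\le C/t$ afterwards. Thus $Z_{0,T}(y,x)\ge c_R>0$.

The exponent $xy/T-y^2/(2T)$ is at most $R^2/2$ on $\mathbb R$, and at least $-2R-2$ on $I_T$. Since $e^{-g}$ is integrable, (14) gives
$$\mathsf P(Z_{0,T}\le T^{-c_0}\mid x_T=x)\le C_R\,T^{-c_0}\log^2T\longrightarrow0,$$
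uniformly over $|x|\le R\sqrt T$. This contradicts (15). ∎

### 8.2 Nonuniqueness for $\alpha<1$

We show that congestion pushes the agents beyond the diffusive scale. Each agent then stays on one side of the origin throughout the remote past, and this side is a datum that the velocity does not record.

*Proof of Theorem 4, part 2.* Let $g(x)=x^2/2$, and take $\mathsf P^N$ from Lemma 6 with $\nu=\delta_0$. By Section 7.1, a subsequence converges weakly to a TRMFE $\mathsf P$ with velocity law $\delta_0$. Since $g$ and the potentials are even, all these measures are invariant under the reflection $x\mapsto-x$.

**The population spreads faster than $\sqrt t$.** Fix $n\ge2$, and consider the window $[n,2n]$. Put $j_t=\min\{t-n,2n-t\}$. Let $\tilde{\mathsf B}$ be the law obtained by adding $a\chi j_t$ to the bridge $\mathsf B$, where $a>0$ and $\chi$ is an independent standard normal variable.

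Shifting the bridge by a deterministic sequence $(y_t)$ that vanishes at both ends costs relative entropy $\frac12\sum(y_{t+1}-y_t)^2$. By convexity, $\mathrm{KL}(\tilde{\mathsf B}\mid\mathsf B)\le a^2n/2$.

Fix $p\in(0,1)$ with $\alpha(1+p)<1$. Under $\tilde{\mathsf B}$, the state $x_t$ is Gaussian with variance at least
$$j_t/2+a^2j_t^2\ge\tfrac12a^{2p}j_t^{1+p}.$$
The Gibbs variational principle gives $-\log Z_{n,2n}\le\mathrm{KL}(\tilde{\mathsf B}\mid\mathsf B)+\sum_t\tilde{\mathsf B}(F_t(x_t))$. Together with (7) and Lemma 1, this yields
$$\sum_{n<t<2n}e_t\le a^2n+Cn^{1-\alpha}(a^2n)^{-\alpha p}.$$

Choose $a^2n=n^{(1-\alpha)/2}$, and set $\varepsilon=\alpha p(1-\alpha)/2$. Then some $t_n\in(n,2n)$ satisfies $e_{t_n}\le Cn^{-\alpha-\varepsilon}$. With $R_n=n^{1/2+\varepsilon/4}$, the second bound in (5) gives

$$\mathsf P(|x_{t_n}|\le R_n)\le Cn^{-\varepsilon/8}. \tag{16}$$

**Distant agents do not cross the origin.** Under $\mathsf P^N$, the path is a Markov chain in increasing $t$. Its transition density from $x_t=x$ is proportional to $\psi_{t+1}(y)\gamma_1(y-x)$, where
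$$\psi_t=e^{-F^N_t}(\gamma_1*\psi_{t+1}),\qquad\psi_t=1\ \text{ for }t>N.$$
Gaussian convolution preserves the class of bounded even functions that are nondecreasing in $|y|$. By Proposition 1, every $\psi_t$ belongs to this class.

Let $x\ge1$ and $s=n^{-1/2}$. Given $x_t=x$ and $|x_{t+1}|=u$, the mean of $e^{-sx_{t+1}}$ is $\cosh((x-s)u)/\cosh(xu)$, which is nonincreasing in $u$. Weighting the law of $|x_{t+1}|$ by the nondecreasing function $\psi_{t+1}$ can only lower the average of this ratio. Therefore
$$\mathsf E^N[e^{-sx_{t+1}}\mid x_t=x]\le e^{-sx+s^2/2}.$$
So $e^{-sx_t-s^2t/2}$, started at $t_n$ and stopped when $x_t<1$, is a supermartingale. Optional stopping gives

$$\mathsf P^N\Big(x_{t_n}>R_n,\ \min_{t_n\le t\le4n}x_t<1\Big)\le\exp(3-n^{\varepsilon/4}). \tag{17}$$

The event in (17) is open, so the same bound holds for $\mathsf P$. By symmetry it also holds for the reflected event.

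**Splitting the equilibrium.** Apply the Borel–Cantelli lemma to (16) and (17) along $n=2^k$. Almost surely, for all large $k$, the sign of $x_t$ is constant and nonzero on $[2^{k+1},2^{k+2}]$. Consecutive intervals share an endpoint, so the sign is eventually constant.

By symmetry, the tail events $S^\pm=\{\pm x_t>0\text{ for all large }t\}$ each have probability $1/2$. The conditional laws $\mathsf P^\pm=\mathsf P(\cdot\mid S^\pm)$ are distinct Gibbs measures for the potentials $F_t$ of $\mathsf P$, and both have velocity law $\delta_0$.

These two laws are reflections of each other, and their average is $\mathsf P$. Hence $|x_t|$ has the same law under all three measures. Since $f_\alpha(\cdot,\mu)$ depends on $\mu$ only through the law of $|x|$, the marginals $\mu_t^\pm$ satisfy $f_\alpha(\cdot,\mu^\pm_t)=F_t$. Thus $\mathsf P^+$ and $\mathsf P^-$ are distinct TRMFEs with the same velocity law. ∎
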